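# An Adaptive Stopping Rule for Principal Component Analysis of Gaussian Data

Claude

*Autonomous unpublished manuscript*

Abstract— **A procedure for principal component analysis (PCA) must decide when its vectors are accurate enough, without knowing the eigenvalues that govern the accuracy. We study this problem for independent Gaussian inputs with any positive definite covariance matrix. The classical first-order error formula for the $i$th sample eigenvector, evaluated at the sample eigenvalues, is shown to give a confidence bound of level $1-\delta$, up to an absolute constant. The sample size need only exceed a constant multiple of $i+\log(1/\delta)$. Nothing is assumed about the dimension, the eigenvalue spread or the gaps. The bound yields a stopping rule that reaches any prescribed accuracy $\epsilon$ for a simple eigenvalue. For $\epsilon\le1/4$ and $\delta\le1/20$, its expected sample size is within a constant factor of the minimax sample size with known eigenvalues, apart from an additive $\log(1/\delta)$ and an iterated logarithm term. The latter is shown to be unavoidable. The rule uses the full sample covariance matrix, and the constants are not evaluated.**

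## I. Introduction

FEATURES learned from a stream of patterns can be trusted only if one can tell when they have been learned. In principal component analysis (PCA) this is difficult. The accuracy of an estimated eigenvector depends on all the eigenvalues, and these are unknown too.

Chen and Chang [1] sought a procedure that learns every desired component to a prescribed angle, whatever the eigenvalues. Their algorithm divides each learning rate by a running eigenvalue estimate. It takes its final gain from a formula free of eigenvalues, aiming at 1.5 degrees, and halts when the weights are orthonormal. The last two devices do not control the error. Every orthonormal frame passes the test, and four of the eight angles in their Table II exceed the target. The question remains whether estimated eigenvalues can tell us when to stop, and how many patterns this takes.

Let $\theta$ be the angle between the $i$th sample and population eigenvectors after $T$ Gaussian patterns. For a fixed covariance matrix with simple $i$th eigenvalue, Anderson [2] showed that

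$$T\sin^2\theta\ \Rightarrow\ \sum_{j\ne i}k_jg_j^2,\qquad k_j=\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2},\tag{1}$$

where the $g_j$ are independent standard normal variables. It is natural to insert the sample eigenvalues into (1), but there are reasons for doubt. They are strongly biased in high dimension, and even in fixed dimension Anderson's test loses its level near a tie [3].

Finite-sample versions of (1) impose conditions on the unknown spectrum. These involve the effective rank [4], a spiked structure [5], or the relative rank [6], [7]. The weakest relative rank condition known to us, which also covers sub-Gaussian inputs, is

$$\frac{\lambda_i}{\gamma_i}\Big(\frac{\lambda_i}{\gamma_i}+\sum_{j\ne i}\frac{\lambda_j}{|\lambda_i-\lambda_j|}\Big)\le cT,\qquad \gamma_i=\min_{j\ne i}|\lambda_i-\lambda_j|.\tag{2}$$

The data-driven confidence sets of [8], [9] likewise assume a favorable spectrum. Time-uniform bounds for Oja's one-unit iteration are given in [10], under a known bound on the inputs or their fourth moments. A recent preprint [11] also studies sample PCA under moment conditions; we have not checked how far it overlaps with the population half of our error bound.

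In this paper we remove all conditions on the spectrum for Gaussian inputs. Put $H(\ell)=\sum_jk_j+\ell\max_jk_j$, and let $\hat H(\ell)$ be the same expression in the sample eigenvalues. Our main result (Proposition 6) gives an absolute constant $A$ such that, for $\ell\ge1$ and $T\ge A(i+\ell)$,

$$\sin^2\theta\le \frac AT\min\{H(\ell),\hat H(\ell)\}\quad\text{with probability at least }1-e^{-\ell}.$$

From it we obtain an adaptive stopping rule (ASR), in the tradition of fixed-width estimation [12]. Its sample size is optimal spectrum by spectrum, up to a constant factor and the two terms named in the abstract. The proof starts from the population and deletes patterns one at a time. It shows that one scalar, the *effective gap*, barely moves during this process, however far the eigenvalues themselves move.

Section II fixes the notation and gives lower bounds for every stopping rule. Section III presents and analyzes the ASR. Examples follow in Section IV and conclusions in Section V.

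## II. Mathematical Background and Previous Work

Let $\mathbf x(1),\mathbf x(2),\dots$ be independent $N(0,\mathbf C)$ vectors in $\mathbf R^n$, $n\ge2$. Let $\mathbf C$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ and orthonormal eigenvectors $\mathbf v_j$. An index $i\le n$ is fixed throughout.

Let $\mathbf X$ be the $T\times n$ matrix whose rows are the first $T$ patterns, and put $\mathbf W(T)=\mathbf X^\top\mathbf X$. Its eigenvectors are $\hat{\mathbf v}_a$ and its eigenvalues are $\mu_1\ge\mu_2\ge\cdots$, continued by zeros. Thus $\mu_1,\dots,\mu_T$ are the eigenvalues of $\mathbf X\mathbf X^\top$. The positive ones are almost surely distinct.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only, and $a\wedge b=\min(a,b)$.

Put $\kappa(d)=1/(4\sinh^2(d/2))$, so that $k_j=\kappa(\log(\lambda_i/\lambda_j))$. Define

$$K=\sum_{j\ne i}k_j,\qquad k_*=\max_{j\ne i}k_j,\qquad H(\ell)=K+\ell k_*.$$

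The effective gap is the number $\Gamma\ge0$ with $\kappa(\Gamma)=K$. If $\lambda_i$ is repeated, then $K=\infty$ and $\Gamma=0$. For $T>i$, a hat marks the same quantities computed from the $\mu_a$.

For $d>0$ we have $\kappa(d)\le d^{-2}$ and

$$|\kappa'|=\kappa\sqrt{1+4\kappa},\qquad \kappa''=\kappa(1+6\kappa),\qquad \kappa(d)\asymp e^{-d}(d\wedge1)^{-2}.\tag{3}$$

Consequently,

$$\kappa(d+u)\asymp\kappa(d)\quad\text{if }|u|\le(d\wedge1)/2.\tag{4}$$

Also $d\wedge1\asymp(1+\kappa(d))^{-1/2}$. So if $\beta=|u|\sqrt{1+\kappa(d)}$ is below a small absolute constant, integrating logarithmic derivatives gives

$$\kappa(d+u)=(1+O(\beta))\kappa(d),\qquad\kappa'(d+u)=(1+O(\beta))\kappa'(d).\tag{5}$$

We use four standard facts about independent standard normal variables [13]–[16].

- **(G1)** A polynomial $f$ of degree at most two satisfies $\|f\|_{L^8}\le7\|f\|_{L^2}$.
- **(G2)** If a set has probability at least $1/2$, its open Euclidean $u$-neighborhood has probability at least $1-e^{-u^2/2}$.
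- **(G3)** For $p\le T$, a $T\times p$ Gaussian matrix has least singular value at least $\sqrt T-\sqrt p-u$, with probability at least $1-2e^{-u^2/2}$.
- **(G4)** For $a_j\ge0$, we have $|\sum a_j(g_j^2-1)|\le2(u\sum a_j^2)^{1/2}+2u\max a_j$ with probability at least $1-2e^{-u}$.

A *rule* consists of a stopping time $\tau$, possibly randomized, and a unit vector $\mathbf w$ returned at that time. It is *$(\epsilon,\delta)$-correct* if

$$P\{\tau<\infty,\ \sin\angle(\mathbf w,\mathbf v_i)>\epsilon\}\le\delta$$

whenever $\lambda_i$ is simple. In the next two propositions, $\epsilon\le1/4$ and $\delta\le1/20$.

*Proposition 1:* Fix a spectrum in which $\lambda_i$ is simple. If a rule is $(\epsilon,\delta)$-correct for all matrices with this spectrum, then for one of them

$$E\{\tau\}\ge\frac1{100}\Big(\frac{H(\log(1/\delta))}{\epsilon^2}+i\Big).$$

*Proof:* See Appendix. □

*Proposition 2:* Let $i<n$. Fix the eigenvectors and all eigenvalues except $\lambda_i$, with $\lambda_{i-1}>\lambda_{i+1}$ if $i>1$, and let $\lambda_i=e^d\lambda_{i+1}$. Every $(\epsilon,\delta)$-correct rule satisfies

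$$\limsup_{d\downarrow0}\frac{E\{\tau\}}{k_*\log\log k_*}>0.$$

*Proof:* See Appendix. □

The first proof adapts Wahl's equivariant van Trees inequality [17], and the second follows Farrell [18]. Proposition 1 shows that no sample size chosen independently of the eigenvalues can guarantee a given angle. A correct rule has to learn the size of $H$ from the data.

## III. The ASR for PCA

Let $0<\epsilon,\delta<1$, and let $A\ge1$ be the constant of Proposition 6. The rule for component $i$ is as follows.

*Step 1:* Set $\ell=\log(4/\delta)$ and $r=1$.

*Step 2:* Draw patterns until there are $T=2^r$ of them. If $T\le i$, go to Step 6.

*Step 3:* Compute $\hat K$ and $\hat k_*$ from the eigenvalues of $\mathbf W(T)$.

*Step 4:* With $\ell_r=\ell+2\log r$, test whether the eigenvalue has separated:

$$T>A\big(i+\ell_r+\hat H(\ell_r)\big).\tag{6}$$

*Step 5:* Test whether the accuracy has been reached:

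$$T\ge2A^2\hat H(\ell)/\epsilon^2.\tag{7}$$

If (6) and (7) both hold, stop and return $\hat{\mathbf v}_i$.

*Step 6:* Increase $r$ by one and return to Step 2.

*Remarks:*

i) For $m$ components, run $m$ copies on the same data, each with $\delta/m$.

ii) The term $\log r$ appears only in (6). This keeps the iterated logarithm from being multiplied by $\epsilon^{-2}$.

iii) Some assumption on the distribution is necessary. A sufficiently rare and large pattern can change $\mathbf v_i$ without being observed.

The analysis has three parts. We first study the deletion of one pattern. We then add up the deletions to control the effective gap and the angle. Finally, Gaussian isoperimetry makes the failure probability exponentially small.

Condition on $\mathbf W(s)$ and on all patterns after time $s$. The law of the first $s$ rows of the data matrix is invariant under orthogonal maps of $\mathbf R^s$. Hence $\mathbf x(s)$ is distributed as $\|\mathbf g\|^{-1}\sum_ag_a\sqrt{\mu_a}\,\hat{\mathbf v}_a$, with $\mathbf g$ standard normal in $\mathbf R^s$.

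Mark quantities at time $s-1$ by a superscript minus. The $\mu_a^-$ are the eigenvalues of the compression of $\operatorname{diag}(\mu_1,\dots,\mu_s)$ to $\mathbf g^\perp$. Therefore $\mu_{a+1}\le\mu_a^-\le\mu_a$, and

$$\frac{\prod_{a<s}(\zeta-\mu_a^-)}{\prod_{a\le s}(\zeta-\mu_a)}=\frac1{\|\mathbf g\|^2}\sum_{a\le s}\frac{g_a^2}{\zeta-\mu_a}.\tag{8}$$

Since $\mathbf W(s-1)=\mathbf W(s)-\mathbf x(s)\mathbf x(s)^\top$,

$$\hat{\mathbf v}_i^-\ \propto\ \sum_{a:\,\mu_a>0}\frac{g_a\sqrt{\mu_a}}{\mu_a-\mu_i^-}\,\hat{\mathbf v}_a.\tag{9}$$

So, for any horizon $S$, we may generate $\mathbf W(S-1),\mathbf W(S-2),\dots$ from $\mathbf W(S)$ with a fresh $\mathbf g$ at each step. These transitions do not involve $\mathbf C$.

The chain (8) is the classical process of random minors [19], [20]. Following a resolvent sum through rank-one updates is an idea of the barrier method [21], and (9) is a discrete relative of the eigenvector flow in [22].

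Call the step from $s$ to $s-1$ *regular* if $\hat K\le(s-i)/2$ at time $s$. Let $\alpha\in[0,\pi/2]$ be the angle between the lines of $\hat{\mathbf v}_i$ and $\hat{\mathbf v}_i^-$.

*Proposition 3:* Let $N=s-i$ exceed a large absolute constant, and condition on $\mathbf W(s)$.

(a) In a regular step there are a number $\bar M$ with $|\bar M-N|\le\hat K$, and functions $Y,\xi$ of the $\mu_a$ and $g_a^2$, with

$$E\{Y^8\}\lesssim1,\qquad E\{\xi\}=0,\qquad|\xi|\le2Y/N.$$

On the event $Y\le N^{1/4}$ they satisfy

$$\hat\Gamma^--\hat\Gamma=\xi+O(Y^2N^{-3/2}),\tag{10}$$

$$\tan^2\alpha=\big(1+O(N^{-1/4})\big)\,\frac{g_i^2}{\bar M^2}\sum_{a\ne i}\hat k_ag_a^2.\tag{11}$$

(b) In an irregular step $\hat\Gamma\lesssim N^{-1/2}$. Also $\hat\Gamma^-\lesssim N^{-1/2}$, except with probability $O(N^{-2})$.

*Proof:* Put $\sigma_a(y)=e^y/(e^y-\mu_a)$ and $\kappa_a(y)=\kappa(y-\log\mu_a)$, with $\kappa_a=0$ if $\mu_a=0$. Then $\sigma_a$ is the derivative of $\log|e^y-\mu_a|$, and $\kappa_a=-\sigma_a'=\sigma_a^2-\sigma_a$. Hence

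$$1\le\sigma_a\le1+\kappa_a\ \text{ if }\mu_a<e^y,\qquad-\kappa_a\le\sigma_a<0\ \text{ if }\mu_a>e^y.\tag{12}$$

(a) Scale so that $\mu_i=1$, and write $\mu_i^-=e^{-\Delta}$. Sums in this part run over $a\le s$, $a\ne i$. Let $M(y)=\sum g_a^2\sigma_a(y)$. By (8),

$$(e^\Delta-1)M(-\Delta)=g_i^2.\tag{13}$$

Multiply (8) by $(\zeta-\mu_i)/(\zeta-\mu_i^-)$ and expand in partial fractions. With $\zeta=e^y$ this gives

$$\frac{\prod_{a\ne i}(e^y-\mu_a^-)}{\prod_{a\ne i}(e^y-\mu_a)}=\frac{e^{-y}J(y)}{\|\mathbf g\|^2},\qquad J(y)=\sum g_a^2b_a\sigma_a(y),\qquad b_a=e^\Delta\frac{\sigma_a(-\Delta)}{\sigma_a(0)}.$$

Take minus the second logarithmic derivative at $y=-\Delta$. We obtain the exact identity

$$\hat K^-=\Big[\sum\kappa_a+\frac{\sum g_a^2b_a\kappa_a'}{J}+\Big(\frac{\sum g_a^2b_a\kappa_a}{J}\Big)^2\Big]_{y=-\Delta}.\tag{14}$$

Let $\bar M=\sum\sigma_a(0)$. By (12), $|\bar M-N|\le\hat K\le N/2$. Split $M(0)=M_+-M_-$ into its positive and negative terms. Both $M_\pm$ have mean at most $2N$ and variance at most $2\sum\sigma_a(0)^2\le4N$. Set

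$$Y=1+g_i^2+\frac{\sum\hat k_ag_a^2}{\hat K}+\frac{|M_+-EM_+|+|M_--EM_-|}{\sqrt N}.$$

By (G1), $E\{Y^8\}\lesssim1$.

Suppose $Y\le N^{1/4}$. Write $\beta=Y/\sqrt N\le N^{-1/4}$ and $L=(1+\hat K)^{1/2}\le\sqrt N$. For $0\le u\le4Y/N$ we have $uL\le4\beta$. By (5), moving $y$ from $0$ to $-u$ multiplies each $\kappa_a$ and $\kappa_a'$ by $1+O(\beta)$. The same holds for $\sigma_a$, whose logarithmic derivative is $1-\sigma_a=O(L)$.

It follows that $M(-u)=(1+O(\beta))\bar M\ge N/4$. Thus (13) has a root $\Delta\le4g_i^2/N$. No pole lies between it and $0$, so it is the root that defines $\mu_i^-$. Consequently,

$$\Delta=(1+O(\beta))\,g_i^2/\bar M,\qquad b_a=1+O(\beta),\qquad J(-\Delta)=(1+O(\beta))\bar M.$$

Insert these into (14), using $|\kappa_a'(0)|\le2L\hat k_a$. The squared term is $O(Y^2\hat K^2/N^2)$, which is $O(\beta YL\hat K/N)$. Therefore

$$\hat K^--\hat K=\frac1{\bar M}\sum(g_a^2-g_i^2)\kappa_a'(0)+O(\beta YL\hat K/N).$$

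In particular, $\hat K^-=(1+O(\beta))\hat K$. By (3) and the mean value theorem,

$$\hat K^--\hat K=-(1+O(\beta))\,\hat K(1+4\hat K)^{1/2}\,(\hat\Gamma^--\hat\Gamma).$$

This proves (10) with

$$\xi=\frac{\sum(g_i^2-g_a^2)\kappa_a'(0)}{\bar M\hat K(1+4\hat K)^{1/2}},$$

which has mean zero and satisfies $|\xi|\le2Y/N$. Finally, (9) gives

$$\tan^2\alpha=\frac{\sum g_a^2\kappa_a(-\Delta)}{g_i^2\,\kappa(\Delta)}.$$

Since $1/\kappa(\Delta)=(1+O(\beta))\Delta^2$, (11) follows.

(b) The first claim follows from $\kappa(d)\le d^{-2}$. For the second, it suffices to show that $\hat K^-<cN$ has probability $O(N^{-2})$ for a small absolute $c$.

Suppose $\hat K^-<cN$, and scale so that $\mu_i^-=1$. Define $h>0$ by $\kappa(4h)=cN$; for large $N$ we have $4h\le1$. Every other $\mu_a^-$ has $|\log\mu_a^-|>4h$. Interlacing and (4) give

$$\kappa(h)+\sum_{a\ne i,i+1}\kappa_a(y)\lesssim cN\qquad(|y|\le2h).\tag{15}$$

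If $\log\mu_i\le2h$ and $\log\mu_{i+1}\le-h$, then (15) at $y=\log\mu_i$ gives $\hat K\lesssim cN$. For small $c$ this contradicts irregularity. Two cases remain:

- If $\log\mu_i>2h$, take $q=i$ and $y=h$.
- If $\log\mu_{i+1}>-h$, take $q=i+1$ and $y=-2h$.

In both cases $\mu_q^-<e^y<\mu_q$, so $\sum_{a\le s}g_a^2\sigma_a(y)<0$ by (8). Also $\sum_{a\le q}\kappa_a(y)\le N/4$ by (15).

Let $y_q<\log\mu_q$ be the point at which the increasing function $\sum_{a\le q}\kappa_a$ equals $N/4$. Then $y\le y_q$. By (12) and the monotonicity of $\sigma_a$,

$$\sum_{a>q}g_a^2+\sum_{a\le q}g_a^2\sigma_a(y_q)<0.$$

The coefficients here are unchanged by scaling, so they depend only on $q$ and $\mathbf W(s)$. The left side has mean at least $3N/4-1$ and variance at most $3N$. By (G1), it is negative with probability $O(N^{-2})$ for each of the two values of $q$. □

The next proposition shows that the effective gap of every component is learned at the same rate, for every spectrum.

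*Proposition 4:* For $T>i$ and $0<u\le1$,

$$P\Big\{\sup_{s\ge T}|\hat\Gamma(s)-\Gamma|>u\Big\}\lesssim\frac1{(T-i)u^2}.$$

*Proof:* We may assume that $N=T-i$ is large. Run the chain from a horizon $S$ down to $T$, and write $N_s=s-i$. Take $\xi_s,Y_s$ from Proposition 3 at regular steps, and set them to zero otherwise.

The $\xi_s$ are martingale differences in decreasing time, with $E\{\xi_s^2\}\lesssim N_s^{-2}$. By the inequalities of Doob and Minkowski,

$$D=\max_{T\le t<S}\Big|\sum_{s>t}\xi_s\Big|+\sum_{s>T}Y_s^2N_s^{-3/2}\quad\text{satisfies}\quad E\{D^2\}\lesssim\frac1N.$$

The exceptional events of Proposition 3 have total probability $O(\sum N_s^{-2})=O(1/N)$. Outside them, $\hat\Gamma$ changes by $O(D)$ over any run of consecutive regular steps. It is $O(N^{-1/2})$ at both ends of each irregular step.

Cut the path from $S$ to $s$ at its first and last irregular steps, if there are any. This gives

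$$|\hat\Gamma(s)-\hat\Gamma(S)|\lesssim D+N^{-1/2}\qquad(T\le s\le S).$$

Apply Chebyshev's inequality and let $S\to\infty$. By the law of large numbers, $\hat\Gamma(S)\to\Gamma$ almost surely, also when $\Gamma=0$. □

We next turn to the direction.

*Proposition 5:* Let $N=T-i>0$, and let $\eta=\sqrt{(1+K)/N}$ be below a small absolute constant. Then $P\{|\hat K/K-1|>\sqrt\eta\}\lesssim\eta$, and for every $b>0$,

$$E\{\sin^2\theta\wedge b\}\le(1+O(\sqrt\eta))\frac KN+O(b\eta).\tag{16}$$

*Proof:* Run the chain from $S$ to $T$. Let $\Omega$ be the event that $|\hat K(s)/K-1|\le\sqrt\eta$ at all these times and $Y_s\le N_s^{1/4}$ at all these steps. Apply Proposition 4 with $u$ a small multiple of $\sqrt{\eta/(1+K)}$. Together with (5), this gives $P\{\Omega^c\}\lesssim\eta$ and the first claim.

On $\Omega$ each step is regular, and $\bar M\ge(1-2\eta^2)N_s$. The conditional mean of $g_i^2\sum\hat k_ag_a^2$ is $\hat K(s)$, and $N^{-1/4}\le\sqrt\eta$. So (11) gives

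$$E\{\mathbf 1_\Omega\tan^2\alpha_s\}\le(1+O(\sqrt\eta))K/N_s^2.\tag{17}$$

Orient $\hat{\mathbf v}_i(s-1)$ to have positive inner product with $\hat{\mathbf v}_i(s)$. Let $\mathcal F$ be generated by $\mathbf W(S)$ and the squares $g_a^2$ from all steps. It determines all the eigenvalues, the angles $\alpha_s$ and the event $\Omega$.

Given $\mathcal F$, the signs of the $g_a$ are independent and uniform. By (9), averaging over the signs of step $s$ replaces $\hat{\mathbf v}_i(s-1)$ by $\cos\alpha_s\,\hat{\mathbf v}_i(s)$. Hence

$$E\{\|\hat{\mathbf v}_i(T)-\hat{\mathbf v}_i(S)\|^2\mid\mathcal F\}=2\Big(1-\prod_s\cos\alpha_s\Big)\le\sum_s\tan^2\alpha_s.$$

Use (17) and $\sum_{s>T}N_s^{-2}\le1/N$ on $\Omega$, and the bound $b$ on its complement. Letting $S\to\infty$ proves (16). □

We can now prove the main result. It allows $\lambda_i$ to be repeated, in which case $\mathbf v_i$ is any fixed unit vector of its eigenspace.

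*Proposition 6:* There is an absolute constant $A$ with the following property. For all $n$, $\mathbf C$ and $i$, all $\ell\ge1$ and all $T\ge A(i+\ell)$, with probability at least $1-e^{-\ell}$,

$$\frac1A\le\frac{\hat H(\ell)\wedge T}{H(\ell)\wedge T}\le A\qquad\text{and}\qquad\sin^2\theta\le\frac{A\,(H(\ell)\wedge\hat H(\ell))}{T}.\tag{18}$$

*Proof:* Take $\mathbf C$ diagonal and write $\mathbf X=\mathbf Z\mathbf C^{1/2}$, where $\mathbf Z$ has independent standard normal entries. We omit the argument $\ell$ of $H$ and $\hat H$. Since $A$ is large, $T-i\ge T/2$.

*Part 1: Rough estimates.* Let $p=(i+1)\wedge n$, and let $a$ range over those of $i-1,i,i+1$ that lie in $[1,n]$. Let $\mathbf X_{\ge a}$ consist of columns $a,\dots,n$, and put $R_a=\sum_{j\ge a}\lambda_j$.

Let $\mathcal G$ be the set of $\mathbf Z$ whose first $p$ columns have least singular value at least $3\sqrt T/4$, and for which

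$$\big|\,\|\mathbf X_{\ge a}^\top\mathbf u\|-\sqrt{R_a}\,\big|\le A_0\sqrt{T\lambda_a}\quad\text{for all unit }\mathbf u\in\mathbf R^T.$$

For a suitable absolute $A_0$ we have $P\{\mathcal G\}\ge0.95$. The first condition follows from (G3). For the second, apply (G4) with $u=3T$ on a $1/4$-net of the sphere with at most $9^T$ points. This bounds $\|\mathbf X_{\ge a}\mathbf X_{\ge a}^\top-R_a\mathbf I\|$ by $O(\sqrt{T\lambda_aR_a}+T\lambda_a)$, as required.

Let $\mathcal G^+$ be the set of matrices within Frobenius distance $\sqrt T/4$ of $\mathcal G$. There the same conditions hold with $\sqrt T/2$ and $A_0+1$. By the min–max principle,

$$\max\Big\{\tfrac14T\lambda_a,\ \min_{\mathbf u}\|\mathbf X_{\ge a}^\top\mathbf u\|^2\Big\}\le\mu_a\le\|\mathbf X_{\ge a}\|^2.$$

Hence, on $\mathcal G^+$,

$$\mu_a\asymp\|\mathbf X_{\ge a}\|^2\asymp T\lambda_a+R_a.\tag{19}$$

Split a unit vector $\mathbf w$ into its first $p-1$ coordinates and the rest. This gives

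$$\mathbf w^\top\mathbf C\mathbf w\le\lambda_p+\frac4T\big(\|\mathbf X\mathbf w\|+\|\mathbf X_{\ge p}\|\big)^2\lesssim\frac1T\,\mathbf w^\top(\mathbf W+\mu_p\mathbf I)\mathbf w.\tag{20}$$

*Part 2: Probability one half.* We find a set $\mathcal B\subset\mathcal G$ of probability at least $1/2$ on which

$$\hat H\wedge T\asymp H\wedge T,\qquad\sin^2\theta\lesssim K/T.\tag{21}$$

Let $c$ be a small absolute constant. If $K>cT$, then $\Gamma\lesssim T^{-1/2}$. Proposition 4 gives $\hat K\gtrsim T$ with probability at least $0.95$, and (21) follows.

Now let $K\le cT$. By Proposition 5, with $b=100K/N$, both $K/2\le\hat K\le2K$ and $\sin^2\theta\lesssim K/T$ hold with probability at least $0.9$. It remains to compare $k_*=\kappa(d)$ with $\hat k_*=\kappa(\hat d)$. Here $d$ and $\hat d$ are the smallest logarithmic gaps at index $i$.

Keep $\mathbf Z$ fixed and replace $\lambda_i$ by $e^u\lambda_i$. Write $\mu_a[u]$, $\theta[u]$ and $\hat K[u]$ for the resulting sample quantities. This is a rank-one change of $\mathbf X\mathbf X^\top$, and differentiation gives

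$$\frac{d}{du}\log\mu_i[u]=\cos^2\theta[u].$$

Let $h=(d\wedge1)/2$. By interlacing, $\mu_i[-h]\ge\mu_{i+1}$, and $\mu_i[h]\le\mu_{i-1}$ if $i>1$. Therefore

$$\hat d\ge h-\int_{-h}^h\sin^2\theta[u]\,du.$$

By (4), each of these populations has a value of $K$ that is $O(cT)$. So (16) with $b=1$ makes $E\{\sin^2\theta[u]\}$ as small as we wish, for small $c$ and large $A$. By Markov's inequality, $\hat d\ge(d\wedge1)/4$ with probability at least $0.95$.

For the reverse bound, choose $u=\pm d$ so that $e^u\lambda_i$ equals a neighboring eigenvalue. That population has $\Gamma=0$. By Proposition 4, $\hat K[u]\ge c'T$ with probability at least $0.95$, where $c'$ does not depend on $c$.

The logarithms of the positive sample eigenvalues all move in one direction, each by at most $d$. If $d\le1/4$ and $\hat d\ge2d$, then (4) gives $\hat K[u]\lesssim\hat K\le2cT$. For small $c$ this is a contradiction. Thus $\hat d\wedge1\le4(d\wedge1)$, and altogether

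$$\hat d\wedge1\asymp d\wedge1.$$

Finally, $R_{i+1}\le\lambda_iK$, because $k_j\ge\lambda_j/\lambda_i$ for $j>i$. So (19) yields

$$e^{-d}\lesssim e^{-\hat d}\lesssim e^{-d}+K/T.$$

Use (3), treating $d\le1$ and $d>1$ separately, to obtain $k_*\lesssim\hat k_*\lesssim k_*+K/T$. Since $\ell\le T$, we get $\hat H\asymp H$. The discarded events have total probability at most $1/4$, so (21) is established.

*Part 3: High probability.* Remove from $\mathcal B$ the null set on which $\mathbf X$ is rank deficient or has a repeated singular value. By (G2), with probability at least $1-e^{-\ell}$, a segment of length at most $\sqrt{2\ell}$ joins $\mathbf Z$ to a point of $\mathcal B$. This segment lies in $\mathcal G^+$. The degeneracies just removed are zeros of a polynomial, so they occur at only finitely many of its points.

Move along the segment at unit speed. Let $\mathbf u_a$ be the left singular vectors of $\mathbf X$, and put $F_{ab}=\mathbf u_a^\top\dot{\mathbf X}\hat{\mathbf v}_b$. By (20),

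$$\sum_{a,b}\frac{F_{ab}^2}{\mu_b+\mu_p}=\big\|\dot{\mathbf Z}\mathbf C^{1/2}(\mathbf W+\mu_p\mathbf I)^{-1/2}\big\|_F^2\lesssim\frac1T.\tag{22}$$

The first-order perturbation formulas are

$$\frac{\dot\mu_a}{\mu_a}=\frac{2F_{aa}}{\sqrt{\mu_a}}\quad(\mu_a>0),\qquad\dot{\hat{\mathbf v}}_i=\sum_{b\ne i}\frac{\sqrt{\mu_i}F_{ib}+\sqrt{\mu_b}F_{bi}}{\mu_i-\mu_b}\,\hat{\mathbf v}_b.$$

For every $b\le n$ with $b\ne i$,

$$\frac{\mu_i(\mu_b+\mu_p)}{(\mu_i-\mu_b)^2}\le2\hat k_*.$$

Combining this with (22) and the Cauchy–Schwarz inequality gives

$$\|\dot{\hat{\mathbf v}}_i\|\lesssim\sqrt{\frac{\hat k_*}T},\qquad\sum_{a\ne i}\hat k_a\Big|\frac{\dot\mu_a}{\mu_a}\Big|\lesssim\sqrt{\frac{\hat k_*\hat K}T}\le\frac{\hat K}{\sqrt T}.\tag{23}$$

Also $|\dot\mu_a/\mu_a|\lesssim T^{-1/2}$ for $a\le p$, and $\hat k_*$ is attained at $a=i\pm1$. By (3), the derivative of $\log\hat H$ is therefore $O\big(((1+\hat k_*)/T)^{1/2}\big)$.

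Where $\hat H<T$ we have $\hat k_*\le T/\ell$, so this derivative is $O(\ell^{-1/2})$. Hence the continuous function $\log(\hat H\wedge T)$ changes by $O(1)$ along the segment. By (21), $\hat H\wedge T\asymp H\wedge T$ at all its points.

If $H/T$ is below a small absolute constant, it follows that $\hat k_*\le\hat H/\ell\lesssim H/\ell$ along the whole segment. By (23), $\hat{\mathbf v}_i$ moves by $O(\sqrt{H/T})$. With (21) this gives $\sin^2\theta\lesssim H/T$. For larger $H/T$ that bound is trivial. Thus

$$T\sin^2\theta\lesssim H\wedge T\asymp\hat H\wedge T,$$

which proves (18). □

The guarantee for the ASR follows.

*Proposition 7:* The ASR is $(\epsilon,\delta)$-correct. If $\lambda_i$ is simple, then, with $\ell=\log(4/\delta)$,

$$E\{\tau\}\lesssim T_*:=\frac{H(\ell)}{\epsilon^2}+i+k_*\log\log(k_*+16)+\ell.\tag{24}$$

If $\lambda_i$ is repeated, the ASR stops with probability at most $\delta$.

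*Proof:* Suppose $\lambda_i$ is simple. Let $r_*$ be the least integer with $2^{r_*}\ge AH(\ell)/\epsilon^2$, and put $\ell_r'=\ell_r\wedge(\ell+|r-r_*|)$.

Apply Proposition 6 with parameter $\ell_r'$ at every $T=2^r\ge A(i+\ell_r)$. The total failure probability is at most

$$e^{-\ell}\sum_{r\ge1}\big(r^{-2}+e^{-|r-r_*|}\big)\le4e^{-\ell}=\delta.$$

Suppose there is no failure and the rule stops at $T=2^r$. Write $j=|r-r_*|$. By (6), $A\hat H(\ell_r')<T$. So (18) and (7) give

$$H(\ell)\le A\hat H(\ell_r')\le A(1+j)\hat H(\ell)\le\frac{(1+j)\epsilon^2T}{2A}.$$

If $r<r_*$, then $T<2^{1-j}AH(\ell)/\epsilon^2$. The last display would give $1<(1+j)2^{-j}$, which is false. Hence $r\ge r_*$, and (18) yields

$$\sin^2\theta\le\frac{A(1+j)H(\ell)}T\le(1+j)2^{-j}\epsilon^2\le\epsilon^2.$$

If $\lambda_i$ is repeated, apply Proposition 6 with $\ell_r$ instead. Outside an event of probability at most $\delta$, it gives $\hat H(\ell_r)\ge T/A$ at all these times, so (6) never holds.

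To prove (24), let $T=2^r=\rho T_*$ with $\rho\ge1$, and put $b=1+k_*\le T_*$. We have

$$\log r\le\log(1+\log_2b)+\log_2(T/b),\qquad b\log(T/b)\le T_*(1+\log\rho).$$

Hence $\ell''=\ell_r+2\log\rho$ satisfies

$$i+\ell''+H(\ell'')\lesssim T_*(1+\log\rho).$$

Once $\rho$ exceeds an absolute constant, Proposition 6 applies with the parameters $\ell''$ and $\ell+2\log\rho$. Except with probability $2\rho^{-2}$, it gives

$$\hat H(\ell_r)\lesssim T_*(1+\log\rho),\qquad\hat H(\ell)\lesssim\epsilon^2T_*(1+\log\rho).$$

For large $\rho$ both tests are then passed. So $P\{\tau>\rho T_*\}\le2\rho^{-2}$ at these dyadic times, and summation proves (24). □

The first two terms of (24) match Proposition 1, and the third cannot be dropped by Proposition 2. In particular, let $\delta\le1/20$ and

$$\epsilon^2\le\min\{1/16,\ k_*,\ 1/\log\log(k_*+16)\}.$$

Then the ASR is within an absolute factor of the minimax rule that is told all the eigenvalues.

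Our last proposition shows that the constant in (1) is also correct, without condition (2).

*Proposition 8:* Along any sequence of problems with $(i+K)/T\to0$, there are independent standard normal $g_j$ such that

$$\frac{T\sin^2\theta}{\hat K}-\frac1K\sum_{j\ne i}k_jg_j^2\to0\quad\text{in probability}.$$

If also $k_*/K\to0$, then $T\sin^2\theta/\hat K\to1$ in probability.

*Proof:* Use the vectors $\boldsymbol\phi,\mathbf L$ and inequality (A1) of the Appendix, with $\mathbf w=\hat{\mathbf v}_i$ and $\epsilon^2=\eta^{-1/2}K/T\to0$. The sample eigenvector is equivariant, so the averaging over eigenbases there changes nothing.

By (16), $E\{\sin^2\theta\wedge\epsilon^2\}\le(1+o(1))K/T$. Hence $P_\epsilon\to1$ and $E\|\boldsymbol\phi\|^2\le(1+o(1))K/T$. By (A1), $E\{\boldsymbol\phi^\top\mathbf L\}\ge(1-o(1))K/T$. Since $E\|\mathbf L\|^2=K/T$, we obtain

$$E\|\boldsymbol\phi-\mathbf L\|^2=o(K/T).$$

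With probability tending to one, $\sin\theta\le\epsilon$ and $\|\boldsymbol\phi\|^2=\sin^2\theta\cos^2\theta$. Put $g_j=\mathbf z_i^\top\mathbf z_j/\|\mathbf z_i\|$. Then

$$T\|\mathbf L\|^2=\frac{\|\mathbf z_i\|^2}T\sum_{j\ne i}k_jg_j^2.$$

Both $\|\mathbf z_i\|^2/T$ and $\hat K/K$ tend to one in probability, which gives the first claim. The second follows because $K^{-1}\sum k_jg_j^2$ has mean one and variance at most $2k_*/K$. □

## IV. Illustrative Results

The following examples are calculations, not simulations.

First, let $\lambda_1=1$, $\lambda_2=1-n^{-1/2}$ and $\lambda_j=1/2$ for $j\ge3$, with $n$ large. For $i=1$ we have $K\sim3n$ and $k_*\sim n$. Condition (2) requires $T\gtrsim n^{3/2}$. Proposition 8 applies as soon as $T/n\to\infty$, and the ASR uses

$$O\big(n\epsilon^{-2}\log(4/\delta)+n\log\log n\big)$$

patterns on average. For fixed $\epsilon$ and $\delta$, it certifies the first component long before (2) holds.

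Second, let $\lambda_j=j^{-2}$. Then $K\asymp k_*\asymp i^2$, whatever the dimension. Formula (1) is valid in the sense of Proposition 8 when $T/i^2\to\infty$. By (A1), no estimator is consistent over all eigenbases without this condition. Condition (2) costs a further factor $\log i$.

Third, Table I lists $K$ for the eigenvalues of the XO8 data of [1], with the final angles reported there for a common gain.

**TABLE I. Values of $K$ and reported angles for XO8**

| Neuron $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $K$ | 7.9 | 16.2 | 21.6 | 30.4 | 26.0 | 9.3 | 6.0 | 3.5 |
| Angle (degrees) | 1.30 | 1.50 | 1.15 | 1.60 | 1.71 | 1.58 | 0.69 | 0.66 |

The two largest angles belong to the two largest values of $K$, and the two smallest to the two smallest. Those data are not Gaussian and the estimator is different, so the table is only an illustration.

## V. Conclusion

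For Gaussian inputs, the sample eigenvalues are enough to decide when a principal component has been learned. Once $T\gtrsim i+\log(1/\delta)$, the classical error formula gives a bound that is valid up to an absolute constant, in every dimension and for every spectrum. Either the true or the sample eigenvalues may be inserted. The resulting stopping rule matches the lower bound for known eigenvalues, up to a constant factor, an unavoidable iterated logarithm and an additive $\log(1/\delta)$.

The proof uses the rotation invariance of Gaussian samples, and the rule needs the full sample spectrum. We have not treated other input distributions or the limited memory of a Hebbian network. Practical use would also require a good numerical value of $A$.

## Appendix

*Proof of Proposition 1:* Draw the eigenbasis from the Haar measure. Let $\mathbf w$ be any unit vector computed from $T\ge0$ patterns and independent randomness. Put

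$$w_j=\mathbf v_j^\top\mathbf w,\qquad q=1-w_i^2,\qquad P_\epsilon=P\{q\le\epsilon^2\}.$$

A correct rule, cut off at time $T$, gives such a vector with $P\{\tau\le T\}\le P_\epsilon+\delta$. The vectors $\mathbf z_j=\mathbf X\mathbf v_j/\sqrt{\lambda_j}$ are independent and standard normal. We prove three lower bounds.

(i) For any $0<\epsilon<1$, let $\chi(q)=1\wedge(\epsilon/\sqrt q)$. Define vectors $\boldsymbol\phi$ and $\mathbf L$, indexed by $j\ne i$, by

$$\phi_j=w_iw_j\chi(q),\qquad L_j=\frac{\mathbf v_i^\top\mathbf W\mathbf v_j}{T(\lambda_i-\lambda_j)}.$$

Then $\|\boldsymbol\phi\|^2\le q\wedge\epsilon^2$ and $E\|T\mathbf L\|^2=TK$. For $T=0$, read $T\mathbf L=0$.

Rotate the basis with velocities $\dot{\mathbf v}_i=\mathbf v_j$ and $\dot{\mathbf v}_j=-\mathbf v_i$. The derivative of the log-likelihood is $TL_j/k_j$. The Haar measure is invariant, so integration by parts gives

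$$E\{\phi_j\,TL_j\}=k_jE\{(w_i^2-w_j^2)\chi(q)+2w_i^2w_j^2\chi'(q)\}.$$

Sum over $j$, using $\sum k_jw_j^2\le Kq$. For $q<\epsilon^2$ the summed integrand is at least $K(1-2\epsilon^2)$. For $q>\epsilon^2$ we have $\chi'=-\chi/(2q)$, and it is at least $-Kq\chi\ge-K\epsilon$. Equality $q=\epsilon^2$ has probability zero. Hence

$$K\big[(1-2\epsilon^2)P_\epsilon-\epsilon(1-P_\epsilon)\big]\le E\{\boldsymbol\phi^\top T\mathbf L\}\le\epsilon\sqrt{TK}.\tag{A1}$$

For $\epsilon\le1/4$ and $T=\lfloor K/(16\epsilon^2)\rfloor$, this gives $P_\epsilon\le4/9$. Thus $P\{\tau>T\}\ge1/2$, and $E\{\tau\}\ge K/(32\epsilon^2)$.

(ii) Take $T=\lfloor i/8\rfloor$, and let $\boldsymbol\Pi$ project onto the span of the patterns. Then

$$\|\boldsymbol\Pi\mathbf v_j\|^2=\lambda_j\mathbf z_j^\top\Big(\sum_l\lambda_l\mathbf z_l\mathbf z_l^\top\Big)^{-1}\mathbf z_j.$$

This is nondecreasing in $\lambda_j$ and nonincreasing in the other eigenvalues. Exchanging $\lambda_i$ with $\lambda_j$ shows that $E\|\boldsymbol\Pi\mathbf v_i\|^2\le E\|\boldsymbol\Pi\mathbf v_j\|^2$ for $j\le i$. The sum over all $j$ is $T$, so $E\|\boldsymbol\Pi\mathbf v_i\|^2\le T/i$.

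Given the data, the law of $\mathbf v_i$ is invariant under the orthogonal maps that fix the patterns. Therefore

$$E\{w_i^2\}\le\frac Ti+\frac1{n-T}\le\frac58.$$

It follows that $P_\epsilon\le2/3$ and $P\{\tau>T\}\ge1/4$. So $E\{\tau\}\ge i/32$.

(iii) Fix a basis for which $E\{\tau\}<\infty$, and an index $j$ with $k_j=k_*$. Rotate $\mathbf v_i$ toward $\mathbf v_j$ by the angle $\psi=3\arcsin\epsilon$. No output is accurate for both laws. Their Kullback–Leibler divergence per pattern is $\sin^2\psi/(2k_*)\le9\epsilon^2/(2k_*)$. Wald's identity and the data processing inequality give

$$\frac{9\epsilon^2}{2k_*}E\{\tau\}\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac12\log\frac1\delta.$$

All three bounds hold for the Haar average of $E\{\tau\}$. Taking their mean proves the proposition.

*Proof of Proposition 2:* Write $P_d$ for the law of the stream. On any finite horizon, $P_0$ is the total variation limit of $P_d$. It is also the limit of the same laws with $\mathbf v_i$ and $\mathbf v_{i+1}$ exchanged. No output is accurate for both vectors, so $P_0\{\tau<\infty\}\le2\delta\le0.1$.

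Suppose the proposition fails. Let $d_r=e^{-r^2}$ and $T_r=4E_{d_r}\{\tau\}$. Since $k_*\sim d^{-2}$, we have $T_r=o(d_r^{-2}\log r)$. The events

$$B_r=\{d_r^{-2}/25<\tau\le T_r\}$$

are therefore disjoint for large $r$.

The divergence of $P_d$ from $P_0$ is at most $d^2/2$ per pattern. Pinsker's inequality gives $P_{d_r}\{\tau\le d_r^{-2}/25\}\le0.2$. With Markov's inequality this yields $P_{d_r}\{B_r\}\ge1/2$. By the data processing inequality,

$$\log\frac1{P_0\{B_r\}}\le T_rd_r^2+2\log2=o(\log r).$$

Hence $\sum_rP_0\{B_r\}=\infty$, which is impossible for disjoint events.
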